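# Short Proofs of Stability for Generalized Geometric Scattering Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric scattering transforms are wavelet-based models of graph neural networks. Perlmutter, Tong, Gao, Wolf, and Hirn showed that a large family of them, built from possibly asymmetric diffusion matrices, is stable when the graph and the signal are perturbed together. We give a short, elementary proof of this theorem in its windowed and non-windowed forms, including the wavelet estimates behind it. The proof uses no eigenvector perturbation, no derivatives of filters, and no limit of windowed transforms. It also removes the dependence on the number of vertices from the estimate for the tight wavelet frame. Two corrections to the original statements are needed, as we show by examples.

## 1. Introduction

Mallat's scattering transform [9] represents a signal by repeatedly applying a bank of wavelets and taking absolute values. Since its filters are fixed, one can prove that it has stability properties which are usually only observed in trained networks. Several versions for graphs have been proposed [3, 4, 5, 13].

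Perlmutter, Tong, Gao, Wolf, and Hirn [10] placed the diffusion-based versions in a common framework. Their main result is the stability of the windowed and non-windowed transforms [10, Theorems 4.7 and 4.11], which is made effective by estimates for two wavelet families [10, Theorems 4.1–4.3]. In this paper, we prove all five statements from the definitions.

The wavelet estimates come from two observations. At a fine scale, a filter is a polynomial of low degree, so it changes little under a perturbation. At a coarse scale, the filter is itself small, so its change is small too. The scattering estimates come from a single inequality between consecutive layers, which treats the signal and the graph at once.

### 1.1 Preliminaries

We follow the notation of [10]. Let $G$ be a weighted, connected graph on $n\ge2$ vertices, with adjacency matrix $A$, degree vector $d$, and $D=\operatorname{diag}(d)$. Let $T=g(I-D^{-1/2}AD^{-1/2})$, where $g:[0,2]\to[0,1]$ decreases from $1$ to $0$. The standard choice is $g(t)=1-t/2$. We use only that $T$ is symmetric, with eigenvalues
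$$1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{n-1}\ge0$$
and leading eigenvector $v_0=d^{1/2}/\|d^{1/2}\|_2$.

For an invertible matrix $M$, set $K=M^{-1}TM$, $r(K)=M^{-1}r(T)M$, and $u_0=M^{-1}v_0$. The space $\mathbf L^2(M)$ is $\mathbb R^n$ with the inner product $\langle x,y\rangle_M=\langle Mx,My\rangle_2$. Thus $\|u_0\|_M=1$. The norms $\|\cdot\|_M$ and $\|\cdot\|_2$ differ by at most the factor
$$R_M:=\max\{\|M\|_2,\|M^{-1}\|_2\}\ge1 .$$

Countable families of vectors are normed by $\|(y_i)\|_M^2=\sum_i\|y_i\|_M^2$. A family of matrices $\Gamma=(B_i)$ acts by $x\mapsto(B_ix)$, and $\|\Gamma\|_M$ is the norm of this operator. In particular, $\|\Gamma\|_M^2\le\sum_i\|B_i\|_M^2$. We call $\Gamma$ *nonexpansive* if $\|\Gamma\|_M\le1$. Lower frame bounds will not be needed.

### 1.2 Previous work on the stability of graph scattering

Zou and Lerman [13] studied scattering with spectral wavelets. Gama, Ribeiro, and Bruna [4] proved stability for polynomial wavelets in $T$, and other symmetric filters are treated in [3]. Gao, Wolf, and Hirn [5] used the lazy random walk, which corresponds to $M=D^{-1/2}$.

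The closest work is [10], whose argument has three main parts.

- For polynomial wavelets, it follows [4]. It splits off the leading eigenvector, bounds the perturbation of that vector, and differentiates along a path of matrices.
- For square-root wavelets, it expands one eigenbasis in the other and estimates derivatives of the filters. This costs a factor of $n$.
- For scattering, it treats the signal and the graph separately. In the non-windowed case, the signal is handled through an energy inequality, a limit of windowed transforms, and Fatou's lemma.

Chew et al. [2] extend the techniques of this literature to measure spaces, with a wavelet stability theorem for the polynomial family. Koke and Kutyniok [8] treat Lipschitz filters under perturbations in the Frobenius norm, as well as holomorphic filters. The square-root filters below belong to neither class. We know of no earlier simplification of the proof in [10].

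Several of our ingredients are known. Propagating an error through nonexpansive layers goes back to [9] and is used in [4, 10]. The bound on differences of matrix powers is standard; see, e.g., [6]. The square-root inequality in Lemma A.2 is classical ([7], [1, Theorem X.1.1]), and the eigenvector proof we include is a known argument in the style of Powers and Størmer [11]. The three-term splittings in Appendices B and D are those of [10].

### 1.3 Organization, contributions, and summary of results

Sections 2 and 3 define the transforms. Section 4 contains the results, and Section 5 lists two questions.

- **Section 4.1:** Theorems 4.1–4.3 give stability of the wavelets and imply [10, Theorems 4.1–4.3].
- **Section 4.2:** Theorems 4.5 and 4.8 give stability of the windowed and non-windowed scattering transforms. Both follow from Lemma 4.7.

Appendices A–D complete the proofs of these theorems. Appendix E proves three supplements on which they do not depend, and Appendix F contains the counterexamples.

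#### 1.3.1 Contributions

- The two wavelet arguments are replaced by one estimate, Lemma A.1, and the square-root inequality. This also avoids a gap in [10], where the derivative of $\sqrt{t-t^2}$ is treated as bounded near $0$.
- Continuity in the signal is no longer a prerequisite for stability. It becomes a corollary, with Lipschitz constant $1$.
- We correct two points in [10, Theorems 4.7 and 4.11]. First, their proofs use that the modulus is nonexpansive on $\mathbf L^2(M)$. This holds for diagonal $M$, and so for all the weights $D^\alpha$ used there, but for general $M$ a factor exponential in the depth is needed. Second, a square is missing from the last term of the non-windowed bound. Without these corrections the statements are false. Apart from them, we add no hypothesis and enlarge no constant.

## 2. The Graph Wavelet Transform

Fix $J\ge0$. Let $s_0=0$ and $s_j=2^{j-1}$ for $j\ge1$, and define
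$$p_j(t)=t^{s_j}-t^{s_{j+1}}\quad(0\le j\le J),\qquad p_{J+1}(t)=t^{s_{J+1}},$$
with the convention $0^0=1$. On $[0,1]$, these polynomials are nonnegative and sum to $1$. With $q_j=p_j^{1/2}$, the two wavelet families of [10] are
$$\mathcal W^{(1)}_J=\{q_j(K)\}_{j=0}^{J+1},\qquad \mathcal W^{(2)}_J=\{p_j(K)\}_{j=0}^{J+1}.$$
In each family, the last member is the low-pass filter $\Phi$ and the others are the wavelets $\Psi_j$. Both families are nonexpansive on $\mathbf L^2(M)$, because $\|r(K)x\|_M=\|r(T)Mx\|_2$ and $\sum_jp_j^2\le\sum_jq_j^2=1$ on $[0,1]$.

## 3. The Geometric Scattering Transform

### 3.1 Definitions

Let $\mathcal W=\{\Psi_j,\Phi\}_{j\in\mathcal J}$ be any countable nonexpansive family on $\mathbf L^2(M)$. Let $\sigma$ be the entrywise modulus, and let $\mu=u_0$. For a path $\mathbf p=(j_1,\dots,j_\ell)\in\mathcal J^\ell$, set
$$U[\mathbf p]x=\sigma\Psi_{j_\ell}\cdots\sigma\Psi_{j_1}x,\qquad S[\mathbf p]x=\Phi U[\mathbf p]x,\qquad \overline S[\mathbf p]x=\langle\mu,U[\mathbf p]x\rangle_M .$$
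For the empty path, $U[\mathbf p]x=x$. We write $U^\ell x$, $S^\ell x$, and $\overline S^\ell x$ for the families indexed by paths of length $\ell$. Taking all lengths gives the windowed transform $Sx$ and the non-windowed transform $\overline Sx$.

Let $\rho(M)$ be the Lipschitz constant of $\sigma$ on $\mathbf L^2(M)$, so that $1\le\rho(M)\le R_M^2$. If $M^TM$ is diagonal, then $\|x\|_M^2$ is a weighted sum of the $x(i)^2$, and so $\rho(M)=1$.

### 3.2 Permutation Invariance and Equivariance

For a permutation matrix $\Pi$, put $M'=\Pi M\Pi^T$, $\mathcal W'=\Pi\mathcal W\Pi^T$, and $\mu'=\Pi\mu$. Primes also mark the transforms built from these objects. The matrix $\Pi$ is an isometry from $\mathbf L^2(M)$ onto $\mathbf L^2(M')$, and it commutes with $\sigma$. Therefore
$$U'[\mathbf p]\Pi x=\Pi U[\mathbf p]x,\qquad S'[\mathbf p]\Pi x=\Pi S[\mathbf p]x,\qquad \overline S'[\mathbf p]\Pi x=\overline S[\mathbf p]x. \tag{3.1}$$
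Moreover, $\|\mathcal W'\|_{M'}\le1$, $\|\mu'\|_{M'}=1$, $\rho(M')=\rho(M)$, and $R_{M'}=R_M$.

## 4. Stability to Graph Perturbations

Let $\widetilde G$ be a second weighted, connected graph on $n$ vertices, with invertible weight matrix $\widetilde M$. Tildes mark the objects attached to it. Put
$$\varepsilon=\|T-\widetilde T\|_2,\qquad \lambda=\max\{\lambda_1,\widetilde\lambda_1\}<1 .$$
As in [10], the weights are compared through
$$\kappa(M,\widetilde M)=\max_Q\|I-Q\|_2,\qquad R(M,\widetilde M)=\max_Q\|Q\|_2,$$
where $Q$ ranges over $M^{-1}\widetilde M$, $\widetilde MM^{-1}$, and their inverses. The norms $\|\cdot\|_M$ and $\|\cdot\|_{\widetilde M}$ differ by at most the factor $R(M,\widetilde M)$.

### 4.1 Stability of the Wavelet Transforms

We begin with symmetric wavelets. The next two theorems are proved together in Appendix A.

**Theorem 4.1 (Square-root wavelets).** *If $M=\widetilde M=I$, then*
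$$\|\mathcal W^{(1)}_J-\widetilde{\mathcal W}^{(1)}_J\|_2^2\le 8\cdot2^J\varepsilon .$$

The corresponding bound in [10] is $C_\lambda2^Jn\,\varepsilon$.

**Theorem 4.2 (Polynomial wavelets).** *If $M=\widetilde M=I$, then, for a constant $C_\lambda$ depending only on $\lambda$,*
$$\|\mathcal W^{(2)}_J-\widetilde{\mathcal W}^{(2)}_J\|_2^2\le C_\lambda\varepsilon .$$

The following theorem, proved in Appendix B, carries both estimates over to arbitrary weights.

**Theorem 4.3 (General weights).** *Let $(r_j)$ be a countable family of real functions on $[0,1]$, and write $\mathcal W^X=\{r_j(X)\}_j$. Suppose that $\mathcal W^T$ and $\mathcal W^{\widetilde T}$ are nonexpansive on $\mathbf L^2(I)$. Then, with $\kappa=\kappa(M,\widetilde M)$,*
$$\|\mathcal W^K-\mathcal W^{\widetilde K}\|_M^2\le6\Big(\|\mathcal W^T-\mathcal W^{\widetilde T}\|_2^2+\kappa^2(\kappa+1)^2\Big).$$

The experiments in [10] suggest that the error for $\mathcal W^{(1)}_J$ does not grow with $J$. The following supplement, proved in Appendix E, confirms this.

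**Proposition 4.4 (Uniformity in $J$).** *If $M=\widetilde M=I$, then for $i=1,2$,*
$$\|\mathcal W^{(i)}_J-\widetilde{\mathcal W}^{(i)}_J\|_2^2\le\frac{8\varepsilon}{1-\lambda}.$$

### 4.2 Stability of the Geometric Scattering Transform

Let $\mathcal W$ and $\widetilde{\mathcal W}$ be any nonexpansive families on $\mathbf L^2(M)$ and $\mathbf L^2(\widetilde M)$, respectively, with the same index set. Let $\rho=\max\{\rho(M),\rho(\widetilde M)\}$, and recall that $\rho=1$ for diagonal weights. For each permutation $\Pi$, we abbreviate
$$\mathcal A=\|\mathcal W'-\widetilde{\mathcal W}\|_{M'},\qquad R=R(M',\widetilde M),\qquad \kappa=\kappa(M',\widetilde M),$$
$$c_k=\min\{\|\widetilde{\mathcal W}\|_{M'}^k,\,R^2\},\qquad \Sigma_\ell=\sum_{k=0}^{\ell-1}c_k .$$

**Theorem 4.5 (Windowed stability).** *Let $\ell\ge0$, and suppose that $\|\Pi S^\ell x-S^\ell x\|_M\le\mathcal B\|x\|_M$ for all $x$ and $\Pi$. Then, for all $x$ and $\widetilde x$,*
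$$\|S^\ell x-\widetilde S^\ell\widetilde x\|_2\le R_M^2\inf_\Pi\Big(\mathcal B\|x\|_2+\rho^\ell\|\Pi x-\widetilde x\|_2+\rho^\ell\mathcal A\,\Sigma_{\ell+1}\|\widetilde x\|_2\Big).$$

**Remark 4.6.** For $\rho=1$, this implies [10, Theorem 4.7], which has the larger factor $\sqrt2\sum_{k=0}^\ell\|\widetilde{\mathcal W}\|_{M'}^k$ in place of $\Sigma_{\ell+1}$. That factor may grow exponentially in $\ell$, whereas $\Sigma_{\ell+1}\le(\ell+1)R^2$.

The theorem rests on the following lemma, proved in Appendix C.

**Lemma 4.7 (One layer).** *Fix $\Pi$, $x$, and $\widetilde x$, and let*
$$e_k=\rho^{-k}\|\Pi U^kx-\widetilde U^k\widetilde x\|_{M'},\qquad f_k=\rho^{-k}\|\Pi S^kx-\widetilde S^k\widetilde x\|_{M'} .$$
*Then, for all $k\ge0$,*
$$\big(f_k^2+e_{k+1}^2\big)^{1/2}\le e_k+\mathcal A\,c_k\|\widetilde x\|_{M'} . \tag{4.1}$$
*Consequently,*
$$e_\ell\le\|\Pi x-\widetilde x\|_{M'}+\mathcal A\,\Sigma_\ell\|\widetilde x\|_{M'},\qquad f_\ell\le\|\Pi x-\widetilde x\|_{M'}+\mathcal A\,\Sigma_{\ell+1}\|\widetilde x\|_{M'}. \tag{4.2}$$

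*Proof of Theorem 4.5.* For every $\Pi$, the triangle inequality gives
$$\|S^\ell x-\widetilde S^\ell\widetilde x\|_2\le R_M\big(\|S^\ell x-\Pi S^\ell x\|_M+\rho^\ell f_\ell\big).$$
Apply the hypothesis to the first term and (4.2) to the second. Then bound $\|\cdot\|_M$ and $\|\cdot\|_{M'}$ by $R_M\|\cdot\|_2$. ∎

The other half of (4.2) gives the non-windowed theorem; see Appendix D.

**Theorem 4.8 (Non-windowed stability).** *For all $\ell\ge0$, $x$, and $\widetilde x$,*
$$
\begin{aligned}
\big\|\overline S^\ell x-\widetilde{\overline S}{}^\ell\widetilde x\big\|_2^2\le3\rho^{2\ell}\inf_\Pi\Big(&\frac{2R_M^4}{n\min_i|u_0(i)|^2}\|\Pi x-\widetilde x\|_2^2+2R_M^2\,\Sigma_\ell^2\mathcal A^2\|\widetilde x\|_2^2\\
&+R^2\|\mu'-\widetilde\mu\|_{M'}^2\|\widetilde x\|_{\widetilde M}^2+R_{\widetilde M}^4R_M^2(1+R)\,\kappa\,\|\widetilde x\|_{\widetilde M}^2\Big).
\end{aligned}
$$
*The first coefficient may be replaced by $2R_M^2$, which is no larger. In that form, the bound also holds when $u_0$ has a zero entry.*

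**Remark 4.9.** Since $\|\mu\|_M=\|\widetilde\mu\|_{\widetilde M}=1$, the case $\rho=1$ implies [10, Theorem 4.11] with its final factor $\|\widetilde x\|_{\widetilde M}$ squared. Appendix F shows that neither this square nor the powers of $\rho$ can be dropped. Later work such as [2, 12] uses measures or diagonal weights, for which $\rho=1$.

We close with two supplements, proved in Appendix E. The first recovers [10, Theorem 3.2] and lowers its non-windowed constant to $1$.

**Corollary 4.10 (Nonexpansiveness).** *If $\rho(M)=1$, then $\|Sx-Sy\|_M\le\|x-y\|_M$. If, in addition, $\mathcal W$ is $\mathcal W_J^{(1)}$ or $\mathcal W_J^{(2)}$, then $\|\overline Sx-\overline Sy\|_2\le\|x-y\|_M$.*

The second expresses stability directly in terms of the graphs, with no factor involving $n$, $J$, or $\kappa$.

**Corollary 4.11 (Diffusion distance).** *Let $M$ and $\widetilde M$ be diagonal with positive diagonal entries. Let $\mathcal W=\mathcal W^{(i)}_J$ and $\widetilde{\mathcal W}=\widetilde{\mathcal W}^{(i)}_J$, where $i\in\{1,2\}$. Then, for every $\Pi$,*
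$$\big\|\overline S^\ell x-\widetilde{\overline S}{}^\ell\widetilde x\big\|_2\le\|\Pi Mx-\widetilde M\widetilde x\|_2+(2\ell+1)\left(\frac{2\|\Pi T\Pi^T-\widetilde T\|_2}{1-\lambda}\right)^{1/2}\|\widetilde x\|_{\widetilde M}.$$

## 5. Future Work

Lemma 4.7 does not use the decay of energy across layers. One may ask what the best perturbation bound for the infinite-depth transform is once this decay is taken into account. It would also be useful to determine which non-diagonal weights give diffusion scattering transforms that are Lipschitz uniformly in the depth.

## Appendix A. The Proof of Theorems 4.1 and 4.2

Let $\delta_j=\|p_j(T)-p_j(\widetilde T)\|_2$ and $\Delta=\sum_{j=0}^{J+1}\delta_j$.

**Lemma A.1.** $\displaystyle \Delta\le2\sum_{j=0}^J\min\{2^{j+1}\varepsilon,\ \lambda^{s_j}\}.$

*Proof.* Let $j\le J$. The identity
$$T^k-\widetilde T^k=\sum_{a+b=k-1}T^a(T-\widetilde T)\widetilde T^b \tag{A.1}$$
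gives $\|T^k-\widetilde T^k\|_2\le k\varepsilon$. Hence $\delta_j\le(s_j+s_{j+1})\varepsilon\le2^{j+1}\varepsilon$.

Next, $p_j(1)=0$, and $0\le p_j\le\lambda^{s_j}$ on $[0,\lambda]$. So $p_j(T)$ and $p_j(\widetilde T)$ both lie between $0$ and $\lambda^{s_j}I$ in the semidefinite order. Hence $\delta_j\le\lambda^{s_j}$.

Finally, $\sum_{j=0}^{J+1}p_j=1$ implies $\delta_{J+1}\le\sum_{j\le J}\delta_j$. ∎

**Lemma A.2.** *If $X$ and $Y$ are symmetric and positive semidefinite, then $\|X-Y\|_2^2\le\|X^2-Y^2\|_2$.*

*Proof.* Choose a unit vector $w$ with $(X-Y)w=tw$ and $|t|=\|X-Y\|_2$. The numbers $a=\langle Xw,w\rangle_2$ and $b=\langle Yw,w\rangle_2$ are nonnegative, and $a-b=t$. Thus $a+b\ge|t|$, and
$$|\langle(X^2-Y^2)w,w\rangle_2|=|\langle(X-Y)w,(X+Y)w\rangle_2|=|t|(a+b)\ge t^2. \qquad ∎$$

*Proof of Theorem 4.1.* By Lemma A.2 and the first entry of the minimum in Lemma A.1,
$$\|\mathcal W^{(1)}_J-\widetilde{\mathcal W}^{(1)}_J\|_2^2\le\sum_{j=0}^{J+1}\|q_j(T)-q_j(\widetilde T)\|_2^2\le\Delta\le2^{J+3}\varepsilon. \qquad ∎$$

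*Proof of Theorem 4.2.* Since $\min\{a,b\}\le\sqrt{ab}$ for $a,b\ge0$, Lemma A.1 gives
$$\|\mathcal W^{(2)}_J-\widetilde{\mathcal W}^{(2)}_J\|_2\le\Delta\le2\sqrt\varepsilon\,\sum_{j=0}^\infty\big(2^{j+1}\lambda^{s_j}\big)^{1/2}.$$
The series converges because $\lambda<1$ and $s_j=2^{j-1}$ for $j\ge1$. ∎

## Appendix B. The Proof of Theorem 4.3

Let $Q=\widetilde MM^{-1}$. The norm $\|\mathcal W^K-\mathcal W^{\widetilde K}\|_M$ is the unweighted norm of the family
$$M\big(r_j(K)-r_j(\widetilde K)\big)M^{-1}=\big(r_j(T)-r_j(\widetilde T)\big)+(I-Q^{-1})\,r_j(\widetilde T)+Q^{-1}r_j(\widetilde T)(I-Q).$$
Since $\mathcal W^{\widetilde T}$ is nonexpansive and $\|Q^{-1}\|_2\le1+\kappa$, this norm is at most
$$\|\mathcal W^T-\mathcal W^{\widetilde T}\|_2+\kappa+\kappa(1+\kappa).$$
Now use $(a+b+c)^2\le3(a^2+b^2+c^2)$ and $\kappa\le\kappa(1+\kappa)$. ∎

## Appendix C. The Proof of Lemma 4.7

Let $Y=\rho^{-k}\Pi U^kx$ and $\widetilde Y=\rho^{-k}\widetilde U^k\widetilde x$. Since $\sigma(0)=0$, one layer multiplies either weighted norm by at most $\rho$ times the corresponding norm of the filter family. Thus
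$$\|\widetilde Y\|_{M'}\le\|\widetilde{\mathcal W}\|_{M'}^k\|\widetilde x\|_{M'}\qquad\text{and}\qquad\|\widetilde Y\|_{\widetilde M}\le\|\widetilde x\|_{\widetilde M}. \tag{C.1}$$
The second inequality gives $\|\widetilde Y\|_{M'}\le R^2\|\widetilde x\|_{M'}$, so $\|\widetilde Y\|_{M'}\le c_k\|\widetilde x\|_{M'}$.

Apply $\mathcal W'$ to every member of $Y$, and $\widetilde{\mathcal W}$ to every member of $\widetilde Y$. The low-pass outputs are at distance $f_k$. By (3.1), the nonexpansive map $\sigma/\rho$ sends the wavelet outputs to two families at distance $e_{k+1}$. Therefore
$$
\begin{aligned}
\big(f_k^2+e_{k+1}^2\big)^{1/2}&\le\|\mathcal W'Y-\widetilde{\mathcal W}\widetilde Y\|_{M'}\\
&\le\|\mathcal W'(Y-\widetilde Y)\|_{M'}+\|(\mathcal W'-\widetilde{\mathcal W})\widetilde Y\|_{M'}\le e_k+\mathcal A\,c_k\|\widetilde x\|_{M'}.
\end{aligned}
$$
This is (4.1). Iterating from $e_0=\|\Pi x-\widetilde x\|_{M'}$ gives (4.2). ∎

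## Appendix D. The Proof of Theorem 4.8

Fix $\Pi$. Let $Q=M'\widetilde M^{-1}$ and $\theta=\|Q^TQ-I\|_2$. For any vectors $y$ and $\widetilde y$,
$$\langle\mu',y\rangle_{M'}-\langle\widetilde\mu,\widetilde y\rangle_{\widetilde M}=\langle\mu',y-\widetilde y\rangle_{M'}+\langle\mu'-\widetilde\mu,\widetilde y\rangle_{M'}+\langle(Q^TQ-I)\widetilde M\widetilde\mu,\widetilde M\widetilde y\rangle_2 .$$
Take $y=\Pi U[\mathbf p]x$ and $\widetilde y=\widetilde U[\mathbf p]\widetilde x$, so that the left side is $\overline S[\mathbf p]x-\widetilde{\overline S}[\mathbf p]\widetilde x$. Apply the Cauchy–Schwarz inequality to each term, recalling that $\|\mu'\|_{M'}=\|\widetilde\mu\|_{\widetilde M}=1$. Taking the $\ell^2$ norm over $\mathbf p\in\mathcal J^\ell$ and using the second inequality in (C.1) gives
$$\rho^{-\ell}\big\|\overline S^\ell x-\widetilde{\overline S}{}^\ell\widetilde x\big\|_2\le e_\ell+R\,\|\mu'-\widetilde\mu\|_{M'}\|\widetilde x\|_{\widetilde M}+\theta\,\|\widetilde x\|_{\widetilde M}. \tag{D.1}$$

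It remains to put the constants in the stated form. By (4.2),
$$e_\ell^2\le2R_M^2\|\Pi x-\widetilde x\|_2^2+2R_M^2\,\Sigma_\ell^2\mathcal A^2\|\widetilde x\|_2^2 .$$
The coefficient $2R_M^2$ of the first term is at most the one in the theorem, because $n\min_i|u_0(i)|^2\le\|u_0\|_2^2\le R_M^2$.

The identity $Q^TQ-I=Q^T(Q-I)+(Q-I)^T$ gives $\theta\le(1+R)\kappa$. Since $Q^TQ$ is positive semidefinite, we also have $\theta\le\max\{1,\|Q\|_2^2\}\le R_M^2R_{\widetilde M}^2$. Multiplying these bounds and using $R_{\widetilde M}\ge1$ yields
$$\theta^2\le R_{\widetilde M}^4R_M^2(1+R)\kappa .$$
Square (D.1), use $(a+b+c)^2\le3(a^2+b^2+c^2)$, and minimize over $\Pi$. ∎

## Appendix E. The Proof of Proposition 4.4 and Corollaries 4.10 and 4.11

*Proof of Proposition 4.4.* The left side is at most $\Delta$. For $i=1$ this was shown in Appendix A, and for $i=2$ it follows from $\delta_j\le1$. So it suffices to prove $\Delta\le8\varepsilon/(1-\lambda)$.

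Let $E=T-\widetilde T$, $H=v_0v_0^T$, and $Z_a=T^a-H$, and define $\widetilde H$ and $\widetilde Z_a$ likewise. Then $\|Z_a\|_2,\|\widetilde Z_a\|_2\le\lambda^a$ for $a\ge0$, and $HE\widetilde H=H\widetilde H-H\widetilde H=0$. Hence (A.1) becomes $T^k-\widetilde T^k=X_k+Y_k$, where
$$X_k=\sum_{a=0}^{k-1}\big(Z_aE\widetilde H+HE\widetilde Z_a\big),\qquad Y_k=\sum_{a+b=k-1}Z_aE\widetilde Z_b .$$
Put $h_j=2\varepsilon\sum_{s_j\le a<s_{j+1}}\lambda^a$. Since $s_{j+1}\le2(s_{j+1}-s_j)$, we have
$$\|X_{s_{j+1}}-X_{s_j}\|_2\le h_j,\qquad \|Y_{s_{j+1}}\|_2\le s_{j+1}\lambda^{s_{j+1}-1}\varepsilon\le h_j .$$
As $X_0=Y_0=0$, it follows that
$$\Delta\le\sum_{j=0}^J\|X_{s_{j+1}}-X_{s_j}\|_2+\|X_{s_{J+1}}\|_2+2\sum_{j=0}^J\|Y_{s_{j+1}}\|_2\le4\sum_{j=0}^Jh_j\le\frac{8\varepsilon}{1-\lambda}. \qquad ∎$$

*Proof of Corollary 4.10.* Apply (4.1) with $\widetilde M=M$, $\widetilde{\mathcal W}=\mathcal W$, $\Pi=I$, and $\widetilde x=y$. Then $f_k^2\le e_k^2-e_{k+1}^2$, and summing over $k$ proves the first claim. For either wavelet family, $\Phi$ is self-adjoint on $\mathbf L^2(M)$ and fixes $u_0$. Thus $\overline S[\mathbf p]x=\langle u_0,S[\mathbf p]x\rangle_M$, and the second claim follows by Cauchy–Schwarz. ∎

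*Proof of Corollary 4.11.* A positive diagonal matrix commutes with $\sigma$. So the non-windowed transform of $x$ built from $K$ equals the non-windowed transform of $Mx$ built from $T$, and similarly on $\widetilde G$. We may therefore assume $M=\widetilde M=I$. After relabeling $G$, we may also assume $\Pi=I$.

Now $\rho=R=1$, $\theta=0$, and $\Sigma_\ell\le\ell$. Put $\eta=(2\varepsilon/(1-\lambda))^{1/2}$. Proposition 4.4 gives $\mathcal A\le2\eta$. With $\alpha=\langle v_0,\widetilde v_0\rangle_2\in[0,1]$, we have
$$\varepsilon\ge\langle(I-\widetilde T)v_0,v_0\rangle_2\ge(1-\lambda)(1-\alpha^2)\ge\tfrac12(1-\lambda)\|v_0-\widetilde v_0\|_2^2 .$$
Hence $\|v_0-\widetilde v_0\|_2\le\eta$, as in [4, Lemma 5.2]. Substitute these bounds into (4.2) and (D.1). ∎

## Appendix F. The Necessity of the Two Corrections

**The powers of $\rho$.** Let $G=\widetilde G$ be a single edge, let $g(t)=1-t/2$, and let $J=0$. Take
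$$T=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad M=\widetilde M=\begin{pmatrix}3&2\\-1&0\end{pmatrix},\qquad\text{so that}\qquad K=\begin{pmatrix}-1&-1\\2&2\end{pmatrix}.$$
Since $K$ is a projection, both wavelet families consist of $\Psi_0=I-K$ and $\Phi=K$. For $\mathbf 1=(1,1)^T$, we have $\sigma\Psi_0\mathbf 1=3\cdot\mathbf 1$. Hence
$$S^\ell\mathbf 1=3^\ell(-2,4)^T,\qquad \overline S^\ell\mathbf 1=2\sqrt2\cdot3^\ell .$$
Take $x=0$, $\widetilde x=\mathbf 1$, and $\Pi=I$. For each $\ell$, the hypothesis of Theorem 4.5 holds with some finite $\mathcal B$, and $\mathcal B\|x\|_2=0$. Also $\mathcal A=\kappa=0$, $\mu'=\widetilde\mu$, and $u_0=(-1,2)^T/\sqrt2$ has no zero entry. The right sides of [10, Theorems 4.7 and 4.11] are therefore bounded in $\ell$, while the left sides grow exponentially.

**The square.** Let $G$ and $\widetilde G$ be paths on three vertices with edge weights $(2,2)$ and $(1,3)$. Then $d=(2,4,2)^T$ and $\widetilde d=(1,4,3)^T$. Let $M=D^{1/2}$ and $\widetilde M=\widetilde D^{1/2}$, so that $\mu=\widetilde\mu=(1,1,1)^T/\sqrt8$. On both graphs, use the frame $\Psi_0=\Phi=I/2$.

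For $x=\widetilde x=(t,0,0)^T$ with $t>0$, the left side of Theorem 4.8 equals $4^{-\ell}t^2/8$. At $\Pi=I$, the first three terms on the right vanish. Without the square, the last term would be linear in $t$, so the inequality would fail for large $t$.
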